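# NORMALIZED ENTROPY CRITERIA WITHOUT SPURIOUS MINIMA FOR THE BLIND EXTRACTION OF LOG-CONCAVE SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider noiseless invertible mixtures of independent real sources with log-concave densities. We prove that the minimum entropy criterion has no spurious local minima when it is normalized by a cumulant of any order $k\ge3$. Its local minima are exactly the sources whose $k$-th cumulant does not vanish. The usual normalization by the variance lacks this property, even for two smooth, symmetric, log-concave sources. The proof rests on a counterpart of Costa's concavity theorem in which neither summand has to be Gaussian: for independent log-concave real variables $Y_1,Y_2$ and Shannon's entropy $h_1$, the function $\exp(\beta h_1(Y_1+t^{1/\beta}Y_2))$ is concave in $t$ whenever $\beta\ge26/9$. Both theorems extend to Rényi's entropy of every order $0<r<\infty$, for $\beta\ge6(r+1/r)$ and $k>6(r+1/r)$.

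## 1. INTRODUCTION

Entropy minimization is one of the founding principles of independent component analysis [1, 2, 3]. By the entropy power inequality, a linear combination of independent sources has least entropy, for a given variance, when it reduces to one source. Cruces and Durán [4] showed that the variance can be replaced by other normalizations, in particular by higher order cumulants. These results locate the global minimum. The criteria are optimized by local descent, however, so one also needs to know whether a mixture can be a local minimum.

Such spurious solutions do not occur for the kurtosis contrast [5] or, with bounded sources, for the range of the output [6]. For the entropy they do occur: Vrins, Pham and Verleysen [7] proved their existence for strongly multimodal sources. Positive results for the entropy have come from concavity in the squared weights. Costa [8] proved the concavity of the entropy power when one of two summands is Gaussian. Ball, Nayar and Tkocz [9] conjectured that the entropy of $\sqrt t\,S_1+\sqrt{1-t}\,S_2$ is concave in $t$ for i.i.d. log-concave variables. Eskenazis and Gavalakis [10] proved this concavity for Gaussian scale mixtures, but Luo [11] has recently disproved the conjecture.

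We show that concavity does hold for all pairs of independent log-concave variables, identically distributed or not, once the exponent $2$ is raised to $26/9$. This number is smaller than $3$. As a consequence, every cumulant normalization of Shannon's entropy proposed in [4] is free of spurious minima for any number of log-concave sources. We also show that the variance normalization is not. All the statements concern exact distributions in the noiseless real model.

## 2. SIGNAL MODEL AND NOTATION

Let $\mathbf S=[S_1,\dots,S_N]^T$ have independent real components, and let $\mathbf X=\mathbf{AS}$ with $\mathbf A\in\mathbf R^{N\times N}$ invertible. An extraction vector $\mathbf u\ne0$ produces the output
$$Y=\mathbf u^T\mathbf X=\mathbf g^T\mathbf S,\qquad \mathbf g=\mathbf A^T\mathbf u .$$
It extracts $S_i$ when it is proportional to the $i$-th column $\mathbf a_i^-$ of $\mathbf A^{-T}$.

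If $Y$ has density $f$, its entropies are
$$h_1(Y)=-\int f\log f,\qquad h_r(Y)=\frac1{1-r}\log\int f^r\quad(0<r<\infty,\ r\neq1).$$
The criterion to be minimized is
$$J_{r,k}(\mathbf u)=h_r(Y)-\frac1k\log|Cum_k(Y)|. \tag{1}$$
It is scale invariant, and it is defined on the open set $\mathcal D$ where $Cum_k(Y)=\sum_jg_j^kCum_k(S_j)$ is not zero. The case $r=1$ is the criterion of [4]. A local minimum is *spurious* if at least two of the $g_j$ are non-zero.

A variable is *log-concave* if it has a density $e^{-V}$ with $V:\mathbf R\to(-\infty,\infty]$ convex. The uniform, triangular, exponential, Laplace, logistic and Gaussian laws are examples. The class is closed under independent sums, and its members have finite moments and entropies.

If log-concave laws converge weakly to a law with a density, their densities converge almost everywhere [12, Proposition 2]. By concavity of their logarithms, they are then eventually bounded by a common function $Ce^{-a|x|}$ with $a>0$. Dominated convergence shows that **each $h_r$ is weakly continuous on the log-concave laws**.

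## 3. CONCAVITY INEQUALITIES AND RÉNYI'S ENTROPIES

Define
$$\beta_1=\frac{26}9,\qquad \beta_r=6\Big(r+\frac1r\Big)\quad(r\ne1).$$

**Theorem 1 (Concavity of the entropy powers)** *Let $Y_1,Y_2$ be independent log-concave real variables, let $0<r<\infty$ and let $\beta\ge\beta_r$. Then*
$$G(t)=\exp\big(\beta\,h_r(Y_1+t^{1/\beta}Y_2)\big)$$
*is concave on $[0,\infty)$.*

The proof studies how the conditional law of $Y_2$ moves with the value of the sum. After a reduction to smooth densities, it needs three lemmas.

### 3.1. Reduction to regular densities

Call a density $e^{-V_i}$ *regular* if $V_i$ is smooth, $\epsilon\le V_i''\le1/\epsilon$ for some $\epsilon>0$, and every higher derivative is bounded. Each log-concave law is a weak limit of regular ones. To see this, restrict it to a large interval, add a small independent Gaussian, multiply the density by $e^{-\eta x^2}$ with $\eta$ small, and renormalize. The derivative bounds hold because the logarithmic Laplace transform of a compactly supported measure has bounded derivatives of every positive order.

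Pointwise limits preserve concavity, so we may assume that $Y_1,Y_2$ have regular densities $e^{-V_1},e^{-V_2}$. Put $\phi(\tau)=h_r(Y_1+e^\tau Y_2)$. For $t=e^{\beta\tau}$ we have $t^2G''/G=\phi''/\beta-\phi'(1-\phi')$. It therefore suffices to prove
$$0<\phi'<1,\qquad \phi''\le\beta_r\,\phi'(1-\phi'). \tag{2}$$
Regularity is preserved by scaling, so we only consider $\tau=0$.

Let $f=e^{-V}$ be the density of $Y=Y_1+Y_2$. The conditional density of $Y_2$ given $Y=y$ is
$$\nu(y,x)=e^{V(y)-V_1(y-x)-V_2(x)} .$$
The arguments of $V,V_1,V_2$ will always be those shown here. We write $\langle\psi\rangle=\int\psi\,\nu\,dx$, and $\mathrm{Var}$, $\mathrm{Cov}$ also refer to $\nu$ at fixed $y$. Let
$$m(y)=\langle x\rangle,\qquad v(y)=\mathrm{Var}(x),\qquad \rho=-\partial_x\log\nu=V_2'-V_1' .$$
Note that $V'=\langle V_1'\rangle=\langle V_2'\rangle$. We use Stein's operator and its inverse,
$$\delta\psi=\rho\psi-\partial_x\psi,\qquad \mathcal T\psi=\frac1{\nu}\int_x^\infty(\psi-\langle\psi\rangle)\,\nu\,d\xi .$$

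Call a smooth function of $(y,x)$ *tame* if it and all its derivatives grow at most polynomially. Since $2\epsilon\le\partial_x\rho\le2/\epsilon$, the mode $x_0(y)$ of $\nu$ is $O(1+|y|)$, and $\nu\le Ce^{-\epsilon(x-x_0)^2}$. The formula $\langle\psi\rangle'=\langle\partial_y\psi\rangle-\mathrm{Cov}(\psi,V_1')$ then shows, by induction, that $\langle\psi\rangle$ is tame when $\psi$ is. So is $\mathcal T\psi$. Indeed, for either sign,
$$\mathcal T\psi=\int_0^{\pm\infty}\big(\psi(y,x+\xi)-\langle\psi\rangle\big)\exp\Big(-\int_0^\xi\rho(y,x+\zeta)\,d\zeta\Big)d\xi .$$
With the sign of $x-x_0$ the exponential is at most $e^{-\epsilon\xi^2}$, and differentiation only adds polynomial factors. Finally, $f$ has Gaussian tails. All these bounds remain uniform when $Y_2$ is replaced by $tY_2$ with $t$ near $1$. They justify the differentiations under the integral and the integrations by parts below.

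We have $\langle\chi\,\delta\psi\rangle=\langle\psi\,\partial_x\chi\rangle$ and $\delta\mathcal T\psi=\psi-\langle\psi\rangle$. Hence
$$\mathrm{Cov}(\psi,\chi)=\langle\mathcal T\psi\;\partial_x\chi\rangle. \tag{3}$$
Taking $\chi=\delta\mathcal T\psi$ and using $\partial_x\delta=\delta\partial_x+(\partial_x\rho)$ gives the standard Bochner identity
$$\mathrm{Var}(\psi)=\langle(\partial_x\mathcal T\psi)^2\rangle+\langle(\partial_x\rho)(\mathcal T\psi)^2\rangle\ \ge\ \langle(\partial_x\mathcal T\psi)^2\rangle. \tag{4}$$

Define the velocity $w=\mathcal T(-V_1')$. Since $\mathcal T\rho=1$, we have $1-w=\mathcal T(V_2')$. Both $-V_1'$ and $V_2'$ increase strictly with $x$, so $0<w<1$. This is a form of Efron's monotonicity theorem [13]. Moreover $\delta w=V'-V_1'=\partial_y\log\nu$, and therefore
$$\partial_y\nu=-\partial_x(w\nu),\qquad m'=\langle w\rangle,\qquad v'=2\,\mathrm{Cov}(x,w). \tag{5}$$
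Velocity fields of this kind were used to study marginal densities by Ball, Barthe and Naor [14].

The symbol $\mathbb E$ will denote the average over $y$ with density $f^r/\int f^r$. For tame $\chi(y)$,
$$\mathbb E[\chi']=r\,\mathbb E[\chi V']. \tag{6}$$

### 3.2. Three lemmas

For $r=1$, the first lemma is Pham's expansion of the entropy [15].

**Lemma 1 (Derivatives of the entropy)** *Let $\lambda=\mathbb E[m']\in(0,1)$ and $c=\mathbb E[(m'-\lambda)^2]$. Then $\phi'(0)=\lambda$ and*
$$\phi''(0)=r\,\mathbb E[vV'']+r(1-r)\,\mathbb E[vV'^2]+\lambda(1-\lambda)-rc. \tag{7}$$

*Proof:* Let a dot denote differentiation at $t=1$ along $Y_1+tY_2$. Testing against smooth functions gives $\dot f=-(mf)'$ and $\ddot f=((m^2+v)f)''$. For $r\ne1$, put $I=\int f^r$. By (6),
$$\dot I/I=r\,\mathbb E[mV'-m']=(1-r)\lambda .$$
Since $(f^{r-1})''=(1-r)(V''+(1-r)V'^2)f^{r-1}$, we obtain $\dot h_r=\lambda$ and
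$$\ddot h_r=r\,\mathbb E\big[(m^2+v)(V''+(1-r)V'^2)-(mV'-m')^2\big]-(1-r)\lambda^2 .$$
For $r=1$ the same formulas follow from $\dot h_1=\int V\dot f$ and $\ddot h_1=\int(V\ddot f-\dot f^2/f)$.

By (6) with $\chi=m^2V'$, the terms in the bracket that do not contain $v$ average to $-\mathbb E[m'^2]=-\lambda^2-c$. Now use $\phi''(0)=\ddot h_r+\dot h_r$. $\square$

The difficult term in (7) is $vV''$. It has no pointwise bound valid for all pairs, because $V$ can approach a function with a corner. The next lemma isolates the unbounded part as an exact derivative.

**Lemma 2 (Curvature of the output density)** *Let $q=w-\lambda$, $K=\mathcal Tx$ and $H(y)=\langle q\,\partial_xK\rangle$. Then*
$$vV''\le(1-\lambda)^2m'+\lambda^2(1-m')+H'-\langle q\,\partial_x\mathcal Tw\rangle. \tag{8}$$

*Proof:* Put $D=\partial_y+\lambda\partial_x$. From $\delta q=V'-(1-\lambda)V_1'-\lambda V_2'$ we get
$$D(\delta q)=V''-(1-\lambda)^2V_1''-\lambda^2V_2'' .$$
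By (3) and (5),
$$\langle K\rangle=v,\qquad\langle KV_1''\rangle=\mathrm{Cov}(x,-V_1')=\langle w\rangle=m',\qquad\langle KV_2''\rangle=1-m' .$$
Differentiating $K\nu=\int_x^\infty(\xi-m)\nu\,d\xi$, with (5) and one integration by parts, gives
$$\partial_y(K\nu)=(x-m)w\nu+\int_x^\infty(w-m')\nu\,d\xi .$$
Hence $D(K\nu)=\big((x-m)q+\mathcal Tw\big)\nu$.

Now $H=\int K\nu\,\delta q\,dx$, so $H'=\int D(K\nu\,\delta q)\,dx$. The formulas above yield the identity
$$H'=vV''-(1-\lambda)^2m'-\lambda^2(1-m')+\langle q\,\partial_x\mathcal Tw\rangle+R,$$
where $R=\langle(x-m)q\,\delta q\rangle$. It remains to show that $R\ge0$. By the definition of $\delta$ and by adjointness, respectively,
$$R=\langle(x-m)\rho q^2\rangle-\langle(x-m)q\,\partial_xq\rangle,\qquad R=\langle q^2\rangle+\langle(x-m)q\,\partial_xq\rangle .$$
Thus $2R=\langle(1+(x-m)\rho)\,q^2\rangle$.

Let $\Phi=-\log\nu$, a convex function of $x$. Average its tangent inequality $\Phi(x)\ge\Phi(\xi)+\rho(\xi)(x-\xi)$ over $\xi$ with density $\nu$. This gives $\Phi(x)\ge\langle\Phi\rangle-1\ge\Phi(m)-1$, which is Fradelizi's bound [16]. Therefore $(x-m)\rho\ge\Phi(x)-\Phi(m)\ge-1$, and $R\ge0$. $\square$

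The bounds $0<w<1$ already give $\mathrm{Var}(w)\le m'(1-m')$. To bring the exponent below $3$ we need more.

**Lemma 3 (Variance of the velocity)** *For every $y$, $\mathrm{Var}(w)\le\frac13m'(1-m')$.*

*Proof:* Fix $y$ and use the variable $z=\int_{-\infty}^x\nu\,d\xi\in(0,1)$. The positive functions $w\nu$ and $(1-w)\nu$ have $z$-derivatives $V_1'-V'$ and $V'-V_2'$. These decrease, so both functions are concave in $z$. The logarithmic derivative of a positive concave function on $(0,1)$ lies in $[-1/(1-z),1/z]$. Hence
$$\Big|\frac d{dz}\log\frac w{1-w}\Big|\le\frac1{z(1-z)} .$$
Let $\ell(b)=1/(1+e^{-b})$. Under $\nu$, the variable $L=\ell^{-1}(z)$ has the logistic distribution function $\ell$. We have shown that $w=\ell(\omega(L))$ with $\omega$ 1-Lipschitz.

Half-lines solve the isoperimetric problem for the logistic law [17]: if $\Pr(L\in B)=\ell(b)$ and $d>0$, then $\Pr(L\in B+[-d,d])\ge\ell(b+d)$. Applied to the sublevel sets of $\omega$, this shows that $\ell^{-1}(\Pr(\omega(L)\le b))-b$ is non-decreasing in $b$, with values in $[-\infty,\infty]$.

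Let $\mu(a)=\langle\ell(L+a)\rangle$. Choose $a$ with $\mu(a)=m'$, and put $w_*=\ell(L+a)$. By the monotonicity just found, $\Delta(t)=\Pr(w>t)-\Pr(w_*>t)$ is non-negative up to some $t_0\in[0,1]$ and non-positive afterwards. Its integral over $[0,1]$ is zero, because the means agree. As in the classical cut criterion,
$$\langle w^2\rangle-\langle w_*^2\rangle=2\int_0^1(t-t_0)\Delta(t)\,dt\le0 .$$
Since $\ell'=\ell-\ell^2$, it follows that $\mathrm{Var}(w)\le\mu(1-\mu)-\mu'$, evaluated at $a$.

Finally, for $a\neq0$,
$$\mu(a)=\int_0^1\frac{e^az\,dz}{1-z+e^az}=\frac12+\frac{\sinh a-a}{2(\cosh a-1)},$$
and therefore
$$2(\cosh a-1)^2\big(3\mu'-2\mu(1-\mu)\big)=a\sinh a-4(\cosh a-1)+a^2=\sum_{n\ge3}\frac{2n-4}{(2n)!}a^{2n}\ge0 .$$
Thus $\mu'\ge\frac23\mu(1-\mu)$, also at $a=0$ by continuity. $\square$

### 3.3. Proof of Theorem 1

Write
$$\Lambda=\lambda(1-\lambda),\qquad M=\mathbb E[vV''],\qquad s=\mathbb E[\mathrm{Var}(w)] .$$
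Since $\mathbb E[m'(1-m')]=\Lambda-c$, Lemma 3 gives
$$s\le(\Lambda-c)/3,\qquad\mathbb E\langle q^2\rangle=c+s\le\Lambda. \tag{9}$$

Average (8). Its first two terms on the right give $\Lambda$, and $\mathbb E[H']=r\,\mathbb E[HV']$ by (6). Since $\mathcal T$ is linear and $V'$ does not depend on $x$,
$$M\le\Lambda+\mathbb E\big\langle q\;\partial_x\mathcal T(rV'x-w)\big\rangle .$$
By the Cauchy–Schwarz inequality and (4), the last term is at most $\sqrt{(c+s)P}$, where
$$P=\mathbb E[\mathrm{Var}(rV'x-w)]=\mathbb E[r^2vV'^2-rv'V']+s=rM+s. \tag{10}$$
Here we used (5), and then (6) with $\chi=vV'$. Thus $M$ is controlled by its own square root:
$$M\le\Lambda+\sqrt{(c+s)(rM+s)}. \tag{11}$$

*Case $r=1$.* The square root in (11) is at most $c+s+(M+s)/4$. With (9), this gives
$$3M\le4\Lambda+4c+5s\le\tfrac{17}3\Lambda+\tfrac73c .$$
By (7),
$$\phi''(0)=M+\Lambda-c\le\tfrac{26}9\Lambda-\tfrac29c\le\beta_1\Lambda .$$

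*Case $r\ne1$.* By (9)–(11), $P\le(r+\frac13)\Lambda+r\sqrt{\Lambda P}$, which forces $\sqrt P\le(r+1)\sqrt\Lambda$. Also $\sqrt s\le0.6\sqrt\Lambda$. Put $b=r\,\mathbb E[vV'^2]^{1/2}$. The triangle inequality gives
$$b\le\sqrt P+\sqrt s\le(r+1.6)\sqrt\Lambda,\qquad rM=P-s\le b^2+2b\sqrt s .$$
By (7),
$$\phi''(0)\le\frac{b^2}r+2b\sqrt s+\Lambda\le\Big(2.2\,r+6.12+\frac{2.56}r\Big)\Lambda\le\beta_r\Lambda,$$
where the last step uses $2\le r+1/r$. This proves (2) and the theorem. $\square$

## 4. LOCAL MINIMA OF THE NORMALIZED CRITERIA

The global minimum of (1) was located in [4] by a lower bound on the entropy. Excluding local minima requires an upper bound that is exact at a prescribed mixture. Theorem 1 provides one.

**Lemma 4 (Entropy's upper bound)** *Under the hypotheses of Theorem 1, let $Y=Y_1+Y_2$. There are $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$ such that, for all $t_1,t_2\ge0$ not both zero,*
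$$h_r(t_1Y_1+t_2Y_2)\le h_r(Y)+\frac1\beta\log\big(\lambda_1t_1^\beta+\lambda_2t_2^\beta\big). \tag{12}$$

*Proof:* A supporting line of $G$ at $1$ gives $G(t)\le G(1)(\lambda_1+\lambda_2t)$ with $\lambda_1+\lambda_2=1$. By scaling, and by continuity when $t_1=0$,
$$e^{\beta h_r(t_1Y_1+t_2Y_2)}\le e^{\beta h_r(Y)}(\lambda_1t_1^\beta+\lambda_2t_2^\beta).$$
The choices $(1,0)$ and $(0,1)$ show that $\lambda_i\ge e^{\beta(h_r(Y_i)-h_r(Y))}>0$. $\square$

Adding the last two inequalities and iterating, we obtain for log-concave sources
$$e^{\beta h_r(\mathbf g^T\mathbf S)}\ge\sum_j|g_j|^\beta e^{\beta h_r(S_j)}. \tag{13}$$
This by-product is already known with better exponents, from the entropy power inequality and [18, 19].

**Theorem 2 (Absence of spurious minima)** *Let the sources be independent and log-concave, let $0<r<\infty$, and let $k>\beta_r$ be an integer.*

*(a) The local minima of $J_{r,k}$ on $\mathcal D$ are exactly the vectors $\mathbf u\propto\mathbf a_i^-$ with $Cum_k(S_i)\ne0$. Each is strict up to scale.*

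*(b) Every other point of $\mathcal D$ is joined to one of these minima by a polygonal path in $\mathcal D$, with at most $\lceil\log_2N\rceil$ segments, along which $J_{r,k}$ strictly decreases.*

*Proof:* Take $\beta=\beta_r$. Let $\mathbf u\in\mathcal D$ have at least two non-zero coefficients $g_j$. Divide the corresponding sources into two non-empty groups, so that $Y=Y_1+Y_2$ with $Y_1,Y_2$ independent and log-concave. Take $\lambda_1,\lambda_2$ from Lemma 4, and put $\pi_i=Cum_k(Y_i)/Cum_k(Y)$.

The $\pi_i$ may have either sign, but $\pi_1+\pi_2=1=\lambda_1+\lambda_2$. We can therefore label the groups so that $\pi_2\le\lambda_2$. For $0\le t<1$,
$$\frac{Cum_k(Y_1+tY_2)}{Cum_k(Y)}=1-\pi_2(1-t^k)\ge\lambda_1+\lambda_2t^k>0 .$$
So the segment of outputs $Y_1+tY_2$ stays in $\mathcal D$. Let $j(t)$ be the value of the criterion on it. By (12),
$$j(t)-j(1)\le\frac1\beta\log(\lambda_1+\lambda_2t^\beta)-\frac1k\log(\lambda_1+\lambda_2t^k)<0, \tag{14}$$
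because the weighted power means of $1$ and $t$ increase strictly with their order, and $\beta<k$. Hence $\mathbf u$ is not a local minimum.

Now apply the same argument at the output $Y_1+t_0Y_2$, with $0<t_0<1$. By scale invariance, shrinking the first group amounts to increasing $t$. So either $j(t)<j(t_0)$ for all $0\le t<t_0$, or $j(t)<j(t_0)$ for all $t>t_0$. The second alternative contradicts $j(t_0)<j(1)$. Thus the criterion decreases strictly all the way from $Y$ to $Y_1$.

If the groups are chosen as equal in size as possible, this segment reduces the number of active sources from $n$ to at most $\lceil n/2\rceil$. After at most $\lceil\log_2N\rceil$ segments a single source remains, and its cumulant is not zero.

Finally, let $Cum_k(S_i)\ne0$. Fix the scale by $g_i=1$, and put $\eta=\max_{j\ne i}|g_j|$. By (13), $h_r(Y)-h_r(S_i)\ge C\eta^\beta$ for some $C>0$ and all small $\eta$. The cumulant term in (1) changes only by $O(\eta^k)$. Since $k>\beta$, the vector $\mathbf a_i^-$ is a local minimum, strict up to scale. $\square$

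**Corollary 1 (Normalized minimum entropy criterion)** *For independent log-concave sources and every integer $k\ge3$, the local minima of*
$$h_1(Y)-\frac1k\log|Cum_k(Y)|$$
*are exactly the outputs proportional to a source with non-zero $k$-th cumulant.*

The sources need not be smooth, symmetric or identically distributed. Their cumulants may have different signs, and any number of them may be Gaussian.

Inequality (14) used only that $Y_1$ and $Y_2$ are independent and log-concave. Non-zero linear forms of a vector with a log-concave density are log-concave, so we also obtain the following.

**Corollary 2 (Dependent groups)** *Suppose that $\mathbf S$ consists of independent groups, each with a jointly log-concave density. If $k>\beta_r$, then the output at every local minimum of $J_{r,k}$ involves only one group.*

## 5. EXAMPLES

The three examples in this section show the role of each hypothesis.

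### 5.1. The variance normalization

**Proposition 1 (Spurious minimum for $k=2$)** *There are two independent sources, with smooth, even, log-concave densities and positive fourth cumulants, for which $J_{1,2}=h_1(Y)-\log\sigma_Y$ has a spurious local minimum.*

*Proof:* Like the counterexamples to concavity in [11], the sources will be nearly Gaussian. Let $Z_1,Z_2$ be independent with standard Gaussian density $\gamma$. Let $p_n$ be the orthonormal Hermite polynomials, and let $\mathcal H$ be the space of even functions in $L^2(\gamma)$ orthogonal to $1$ and $x^2$. For $\psi_1,\psi_2\in\mathcal H$, put
$$\chi_\theta(y)=E[\psi_1(Z_1)+\psi_2(Z_2)\mid Z_1\cos\theta+Z_2\sin\theta=y],\qquad Q(\theta)=\int\chi_\theta^2\,\gamma .$$
Take $\psi_1=p_4+3p_6$ and $\psi_2=\eta^{-4}p_4-\eta^{-6}p_6$, and write $\sin\theta=\eta z$. Mehler's formula gives
$$Q=(\cos^4\theta+z^4)^2+(3\cos^6\theta-z^6)^2 .$$
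As $\eta\to0$, the values at $z=0,\frac12,1$ tend to $10$, $10.035\ldots$ and $8$. Fix $\eta<1$ so small that the middle value is strictly the largest.

Since $\mathcal H$ is closed and of finite codimension among the even functions, its smooth compactly supported members are dense in it. Conditional expectation is an $L^2$ contraction. We may therefore replace $\psi_1,\psi_2$ by such functions, keeping the strict inequalities and the positivity of their $p_4$ coefficients.

For small $\epsilon>0$, the densities $\gamma(1+\epsilon\psi_i)$ are smooth, even and log-concave, with unit variance and positive fourth cumulant. Let $S_1,S_2$ have these densities. The output $Y=S_1\cos\theta+S_2\sin\theta$ has unit variance and density $\gamma(1+\epsilon\chi_\theta+O(\epsilon^2))$, uniformly in $y$. Expanding its relative entropy with respect to $\gamma$ gives
$$h_1(Y)=h_1(Z_1)-\tfrac12\epsilon^2Q(\theta)+O(\epsilon^3).$$
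For small $\epsilon$, the minimum over $0\le\theta\le\arcsin\eta$ is thus attained at an interior angle. By scale invariance it is a spurious local minimum. $\square$

For these same sources, $J_{1,4}$ has no spurious minima, by Corollary 1. The example also shows that Theorem 1 fails for $r=1$ and $\beta=2$, since otherwise $e^{2h_1(Y)}$ would be concave in $\sin^2\theta$.

### 5.2. Sources that are not log-concave

The mechanism of [7] survives every cumulant normalization. Fix $k$. Let $B_1,B_2$ be Bernoulli variables with a parameter $p$ so small that their $k$-th cumulant, $p+O(p^2)$, is not zero. Let $U_1,U_2$ be uniform on $[0,1]$, with all four variables independent, and put $S_i=B_i+\epsilon U_i$. For fixed $t>0$ and small $\epsilon$ the modes of $S_1+tS_2$ are disjoint. Up to a term independent of $t$, the criterion $J_{1,k}$ then equals the discrete entropy of $B_1+tB_2$ plus
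$$h_1(U_1+tU_2)-\tfrac1k\log(1+t^k).$$
The latter is continuous in $t$, whereas the discrete entropy drops by $2p(1-p)\log2$ at $t=1$. Choose first $\eta$ and then $\epsilon$ small. The criterion is then lower at $t=1$ than at $t=1\pm\eta$, so it has a spurious minimum between these two points.

### 5.3. Dependence on the order of the entropy

Let $r\ne1$. For two variables uniform on $[0,1]$ and $\tau<0$,
$$\phi(\tau)=\frac1{1-r}\log\Big(1+\frac{1-r}{1+r}e^\tau\Big).$$
As $\tau\uparrow0$, $\phi'\to1/2$ and $\phi''\to(1+r)/4$. Concavity of $G$ therefore requires $\beta\ge1+r$.

For two standard exponential variables, $e^{-\tau/2}Y_1+e^{\tau/2}Y_2$ has, on $y>0$, the density
$$e^{-y\cosh(\tau/2)}\,\frac{\sinh(y\sinh(\tau/2))}{\sinh(\tau/2)}=ye^{-y}\Big(1+\frac{y^2-3y}{24}\tau^2+\cdots\Big).$$
This gives $\phi'(0)=1/2$ and $\phi''(0)=(1+r)/(6r)$, so concavity requires $\beta\ge\frac23(1+1/r)$.

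Every admissible exponent is thus at least $\frac23(r+1/r)$. The exponent $\beta_r$ of Theorem 1 is optimal up to a factor of $9$ for all orders.

## 6. CONCLUSIONS

For log-concave sources, the choice of normalization decides whether the minimum entropy criterion can have spurious minima. The variance allows them, and every cumulant of order three or higher excludes them. The reason is a concavity inequality for the entropy of log-concave sums, whose best exponent lies in $(2,26/9]$. We have not determined that exponent, and we have not treated finite samples, sensor noise or complex sources.
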